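# Optimal safe disturbance sets: approximation by linear programming, undecidability and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stable discrete-time linear system with rational data, and a rational polytope of output constraints with the origin in its interior. We study the design of a convex disturbance set whose reachable outputs stay in the polytope and cover it as well as possible. We first show that one linear program gives a safe set whose cost is within any prescribed tolerance of the global optimum. Its size is polynomial in the data, the number of vertices of the polytope, the settling time and the number of digits of accuracy. Our main results concern tolerance zero. For every fixed constraint polytope of dimension at least two, it is undecidable whether some disturbance set makes the reachable output set equal to the polytope. For the unit square, we characterize the solutions: a family of sets consists of their symmetrized projections, for some system, if and only if it is a bounded, convex and effectively closed family of symmetric compact convex sets. In particular, there is a two-output system whose optimal cost is zero and attained, but which has no computable optimal disturbance set.

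## I. Introduction

Robust control of constrained systems relies on robust positive invariant (RPI) sets [3], [4]. Once a disturbance set is fixed, the minimal RPI set of a stable linear system describes all that the disturbance can do, and it can be approximated to any accuracy [5].

In decentralized and supervisory control, the disturbance set is itself a design variable. Mulagaleti, Bemporad and Zanon [1], [2] ask for a set $\mathcal W$ whose reachable output set equals an assigned polytope $\mathcal Y$. Since equality may be impossible, they minimize the distance between the two sets subject to inclusion. In [2], $\mathcal W$ has fixed facet normals. In [1], it is a convex hull of $N$ boxes, found by solving a bilinear program locally. These methods do not determine the global optimum, whether equality can be achieved, or what shapes an optimal set can have.

In this paper, we address these three questions for stable systems with rational data, with the origin in the interior of $\mathcal Y$.

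(a) One linear program (LP) approximates the global optimum over all convex disturbance sets, with a certified error (Theorem 1). It uses the vertices of $\mathcal Y$. If only the facets are given, exact matching is coNP-hard even for finite impulse responses (Proposition 1).

(b) For **every** fixed $\mathcal Y$ of dimension at least two, it is undecidable whether exact matching is possible (Theorem 2). For a triangle, eight disturbance channels suffice. The state dimension is not bounded.

(c) When $\mathcal Y$ is the unit square, the symmetrized projections of exactly matching sets realize precisely the bounded, convex, effectively closed families of symmetric compact convex sets (Theorem 3). Thus all optimal sets of a system can be noncomputable. When an optimal polytope exists, the number $N$ of boxes it needs has no computable bound.

The proof of (a) is elementary, and (b) and (c) are the main contributions.

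Other design methods optimize the scale of a given disturbance set [6], or work over a finite horizon with images of a primitive set [7]. On the negative side, [8] proves that reachability is undecidable for nonconvex input sets, and gives a hardness result for polytopic ones. Undecidability is also known for polyhedral invariants of affine transition systems with guards [9], and for stability under model predictive control [10]. Our systems have no guards, switching or feedback, and the design problem is convex.

The closest techniques come from outside control. Folkerts [11] stores data in the edges of planar convex sets to prove that recognizing volume polynomials is undecidable, and we use edges for the same purpose. Chen [12] represents finite-dimensional effectively closed convex sets by entropy cones, using linear relations between values attached to machine configurations. Theorem 3 is a representation theorem of this kind for infinite-dimensional families. The arithmetic coding of machines is due to Minsky and Conway [13], [14]. What is new here is that the single equation "reachable output set $=\mathcal Y$" can enforce such constructions.

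Sections II and III fix the notation and the problem. Sections IV, V and VI prove (a), (b) and (c), respectively. Section VII works out a small example.

## II. Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb I_m^n=\{m,\dots,n\}$. The unit cube is $\mathcal B_\infty^n$, the standard basis vectors are $e_i$, and $\oplus$ is Minkowski addition. Inequalities and absolute values of matrices are element-wise.

The support function of a compact convex set is $h_{\mathcal S}(p)=\max_{x\in\mathcal S}p^\top x$. For a matrix $G$, the vector $h_{\mathcal S}(G)$ collects its values at the rows of $G$. Support functions are sublinear in $p$ and additive in $\mathcal S$, and they determine $\mathcal S$ [15].

Let $\mathfrak S^d$ be the class of nonempty compact convex sets $\mathcal K=-\mathcal K\subset\mathbb R^d$. For an integer $R\ge1$, let $\mathfrak S^d_R$ consist of those inside $R\mathcal B_\infty^d$. We denote by $\delta$ the Hausdorff distance for the $\infty$-norm. By Blaschke's selection theorem, the nonempty compact convex subsets of a cube form a compact space. A family $\mathfrak K\subseteq\mathfrak S^d$ is *bounded* if it lies in some $\mathfrak S^d_R$. It is *convex* if it is closed under $(\mathcal K,\mathcal K')\mapsto\lambda\mathcal K\oplus(1-\lambda)\mathcal K'$ for $\lambda\in[0,1]$.

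### A. Recurrent sequences

A sequence of scalars, vectors or matrices is *recurrent* if it has the form $C_0A_0^tB_0$, $t\in\mathbb N$, with rational matrices. This class contains $2^t$ and the rational polynomials in $t$. It is closed under sums, products and stacking.

**Lemma 1.** Let $L_0,\dots,L_{k-1}$ be rational matrices and $P_0(t),\dots,P_{Q-1}(t)$ recurrent matrix sequences, all of the same size. Given a rational $\varepsilon>0$, one can compute rationals $c,\theta>0$ with $\sum_{r,t}c\theta^t\|P_r(t)\|_\infty\le\varepsilon$, and a strictly stable rational system with impulse response
$$M_i=L_i\quad(i<k),\qquad M_{k+Qt+r}=c\theta^tP_r(t).\qquad\square$$

*Proof.* Write $P_r(t)=C_rA_r^tB_r$. Choose $\theta$ with $\theta\|A_r\|_\infty\le1/2$ for all $r$, and then choose $c$ small. The transfer function
$$\sum_{i<k}\zeta^{-i}L_i+\sum_{r<Q}c\,\zeta^{-k-r}C_r(\mathbf I-\theta\zeta^{-Q}A_r)^{-1}B_r$$
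is proper, has rational coefficients, and has all its poles in the open unit disc. Take a minimal realization over $\mathbb Q$. ∎

### B. Counter machines

A counter machine has finitely many states, one of them halting, and finitely many counters in $\mathbb N$. In each other state it either increments a counter, or branches on whether a counter is zero and decrements it if not. We use two facts from [13]. Halting from zero counters is undecidable. Every computable $f:\mathbb N\to\mathbb N$ is computed by a machine that takes the counters $(t,0,\dots,0)$ to $(f(t),0,\dots,0)$.

Encode the counters as $m=2^{c_1}3^{c_2}\cdots$. An instruction then multiplies $m$ by a prime $\varpi$, or tests divisibility by $\varpi$ and divides if possible. This makes sense for every integer $m\ge1$.

Number the states, and any auxiliary labels, by $\ell\in\mathbb I_0^{S-1}$. The *address* of $(\ell,m)$ is $\langle\ell,m\rangle=Sm+\ell$. We write $n\to n'$ if one step leads from address $n$ to address $n'$. Splitting $m$ into residue classes modulo $\varpi$ shows that the transitions form finitely many families $n(t)\to n'(t)$, with $n,n'$ affine in $t\in\mathbb N$.

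### C. Computable sets

A compact convex set is *computable* if an algorithm, given $k$, returns a rational polytope within Hausdorff distance $2^{-k}$ of it.

Call $\varphi:\mathfrak S^d\to\mathbb R$ *effective* if it has a known Lipschitz constant and can be evaluated to any accuracy at rational polytopes. The extrema of such a function on $\mathfrak S^d_R$ can be computed to any accuracy, because the symmetric polytopes with vertices in $k^{-1}\mathbb Z^d\cap R\mathcal B_\infty^d$ form a finite $1/k$-net.

A family is *effectively closed* if it is the zero set of a nonnegative effective function. This is equivalent to the usual definition, in which an algorithm lists open balls that exhaust the complement; cf. [16].

Suppose that an algorithm lists inequalities $\Lambda_j(\mathcal K)\le0$, where each $\Lambda_j$ is a rational affine combination of values of $h_{\mathcal K}$ at rational vectors. Their solutions form a convex family. It is also effectively closed: take $\varphi=\sum_j2^{-j}\min\{1,\max\{0,\Lambda_j\}/L_j\}$, where $L_j\ge1$ is a Lipschitz constant of $\Lambda_j$.

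## III. Problem Definition

Consider the system and constraint set
$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t),\qquad \mathcal Y=\{y:Gy\le g\},$$
with $x\in\mathbb R^{n_x}$, $w\in\mathbb R^{n_w}$ and $y\in\mathbb R^{n_y}$. The impulse response is $M_0=D$ and $M_t=CA^{t-1}B$ for $t\ge1$. The following assumptions hold throughout, including for every system that we construct.

**Assumption 1.** All data are rational, and $\rho(A)<1$. □

**Assumption 2.** $\mathcal Y$ is bounded, $g>\mathbf 0$, and each row of $G$ defines a facet. □

**Assumption 3.** $\bigcap_t\ker M_t=\{\mathbf 0\}$. □

Assumption 3 only removes disturbance directions that never affect the output. By the Cayley–Hamilton theorem, it suffices to intersect over $t\le n_x$. We denote the vertices of $\mathcal Y$ by $y_1,\dots,y_v$.

A *disturbance set* is a compact convex set $\mathcal W\subset\mathbb R^{n_w}$ containing the origin. Its reachable output set is
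$$\mathcal Y_{\rm m}(\mathcal W)=\bigoplus_{t=0}^\infty M_t\mathcal W,\qquad h_{\mathcal Y_{\rm m}(\mathcal W)}(p)=\sum_{t=0}^\infty h_{\mathcal W}(M_t^\top p).\tag{1}$$
We call $\mathcal W$ *safe* if $\mathcal Y_{\rm m}(\mathcal W)\subseteq\mathcal Y$, and *exact* if equality holds.

As in [1], let $\mathbb B(\epsilon)=\{y:Hy\le\epsilon\}$ for a given matrix $H$. We assume $\mathbb B(\mathbf 0)=\{\mathbf 0\}$. The design problem is
$$J^*=\min_{\mathcal W\text{ safe}}J(\mathcal W),\qquad J(\mathcal W)=\min\{\|\epsilon\|_1:\mathcal Y\subseteq\mathcal Y_{\rm m}(\mathcal W)\oplus\mathbb B(\epsilon)\}.\tag{2}$$
One may restrict to $\epsilon\ge\mathbf 0$. By Assumption 3, there is an integer $R$ with
$$\{w:M_tw\in\mathcal Y\ \ \forall t\in\mathbb I_0^{n_x}\}\subseteq R\mathcal B_\infty^{n_w}.\tag{3}$$
Every safe set lies in this cube. Both $\mathcal Y_{\rm m}$ and $J$ are continuous, so the minimum in (2) is attained. Hence an exact set exists if and only if $J^*=0$. In that case, the optimal sets are precisely the exact ones.

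## IV. Approximate solutions of Problem (2)

Given $\mu\in(0,1)$, select $s\ge n_x$ such that
$$R\sum_{t>s}|GM_t|\mathbf 1\le\mu g.\tag{4}$$
We divide the bound $g$ among the first $s+1$ delays, and assign a disturbance sequence to each vertex of $\mathcal Y$:
$$\begin{aligned}J_s=\min\ &\mathbf 1^\top\epsilon\\ \text{s.t. }\ &\epsilon\ge\mathbf 0,\quad g_{[t]}\ge\mathbf 0,\quad \textstyle\sum_{t=0}^sg_{[t]}\le g,\\ &GM_tw_{[ik]}\le g_{[t]},&&i\in\mathbb I_1^v,\ \ k,t\in\mathbb I_0^s,\\ &H\big(y_i-\textstyle\sum_{k=0}^sM_kw_{[ik]}\big)\le\epsilon,&&i\in\mathbb I_1^v.\end{aligned}\tag{5}$$
This LP is feasible and bounded below. From an optimizer, define
$$\mathcal W_s=\mathrm{ConvHull}(\mathbf 0,\ w_{[ik]},\ i\in\mathbb I_1^v,\ k\in\mathbb I_0^s),\qquad \hat{\mathcal W}=(1+\mu)^{-1}\mathcal W_s.$$

**Theorem 1.** The set $\hat{\mathcal W}$ is safe. With $\kappa=\mathbf 1^\top h_{\mathcal Y}(H)$,
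$$J_s-\mu\kappa\le J^*\le J(\hat{\mathcal W})\le J_s+\mu\kappa.$$
It can be computed in time polynomial in $\log(1/\mu)$, in $T=\min\{t:\|A^t\|_\infty\le1/2\}$, and in the bit size of the data, including the vertices of $\mathcal Y$. □

*Proof.* Let $\mathcal W$ be safe, and let $\epsilon\ge\mathbf 0$ attain $J(\mathcal W)$. Write $y_i=\sum_{k\ge0}M_kw_{[ik]}+b_i$ with $w_{[ik]}\in\mathcal W$ and $Hb_i\le\epsilon$. By (3) and (4), the terms with $k>s$ sum to a point of $\mu\mathcal Y$. Hence the points $w_{[ik]}$, the vectors $g_{[t]}=h_{\mathcal W}(GM_t)$ and $\epsilon+\mu h_{\mathcal Y}(H)$ are feasible in (5). This gives $J_s\le J^*+\mu\kappa$.

Conversely, $GM_tw\le g_{[t]}\le g$ for all $w\in\mathcal W_s$ and $t\le s$. Thus $\mathcal W_s\subseteq R\mathcal B_\infty^{n_w}$ by (3). Then (4) gives $\mathcal Y_{\rm m}(\mathcal W_s)\subseteq(1+\mu)\mathcal Y$, so $\hat{\mathcal W}$ is safe.

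The point $\hat y_i=\sum_{k\le s}M_kw_{[ik]}$ lies in $\mathcal Y$, and $\hat y_i/(1+\mu)\in\mathcal Y_{\rm m}(\hat{\mathcal W})$. Moreover,
$$H\big(y_i-\hat y_i/(1+\mu)\big)\le\epsilon+\mu h_{\mathcal Y}(H).$$
Taking convex combinations over $i$ proves the upper bound.

Finally, an $R$ of polynomial bit size is found by linear programming, and
$$\sum_{t>jT}\|M_t\|_\infty\le2^{1-j}\|C\|_\infty\|B\|_\infty\sum_{r<T}\|A^r\|_\infty.$$
So (4) holds for a polynomially bounded $s$, and (5) has polynomial bit size. ∎

**Remark 1.** The truncation follows [5], and the use of vertices follows [1]. An LP heuristic in [1] assigns one box to each vertex. Theorem 1 shows that one point for each vertex *and each delay* loses nothing beyond truncation. For fixed data, $O(\log(1/\mu))$ points suffice. □

A formulation that uses only $(G,g)$ is proposed as future work in [1]. The next result limits what it can achieve. See [18] for an analogous result on control invariance.

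**Proposition 1.** Let $\mathcal Y=\mathcal B_\infty^{n_y}$, with $n_y$ part of the input. Deciding whether an exact set exists is coNP-hard, even for nilpotent $A$. □

*Proof.* Deciding inclusion between zonotopes with rational centers and generators is coNP-complete [17]. Both may be taken to be centered: translate the outer one to the origin, and append the center of the inner one to its generators. So consider the question whether $\Phi\mathcal B_\infty^k\subseteq\Psi\mathcal B_\infty^m$.

Let $w'\mapsto(Uw',Vw')$ be an injective linear parameterization of $\{(\alpha,\beta):\Phi\alpha=\Psi\beta\}$. Take $w=(w',w'')$ with $w''\in\mathbb R^m$, and $n_y=k+m$. The nonzero part of the impulse response is
$$M_0w=(Uw',\mathbf 0),\quad M_iw=(\mathbf 0,e_iV_iw'),\quad M_{m+i}w=(\mathbf 0,e_iw''_i),\qquad i\in\mathbb I_1^m.$$
If $\mathcal W$ is exact, then $Uw'$ ranges over $\mathcal B_\infty^k$ while $Vw'\in\mathcal B_\infty^m$. Hence the inclusion holds.

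Conversely, suppose that it holds. Then $\mathcal W'=\{w':\|Uw'\|_\infty\le1,\ \|Vw'\|_\infty\le1\}$ satisfies $U\mathcal W'=\mathcal B_\infty^k$. Its product with the centered box of half-widths $\mathbf 1-h_{\mathcal W'}(V)$ is exact. ∎

## V. Undecidability of exact matching

If no exact set exists, then Theorem 1 certifies this for small $\mu$. We now show that no algorithm handles both cases.

**Theorem 2.** Fix any rational $\mathcal Y$ satisfying Assumption 2, with $n_y\ge2$ and $v$ vertices. It is undecidable whether a given system with $n_w=2v+2$, satisfying Assumptions 1 and 3, has an exact disturbance set. □

The condition $n_y\ge2$ cannot be dropped. For $\mathcal Y=[-1,1]$, a suitably scaled cube is always exact.

### A. Consequences of exactness

Let $\mathcal N_i$ be the normal cone of $\mathcal Y$ at $y_i$. It is pointed and full-dimensional. Given $\mathcal W$, call a matrix $M$ *compatible* if $h_{M\mathcal W}$ is additive on each $\mathcal N_i$. Multiplying $M$ by a positive scalar does not affect this property.

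If $\mathcal W$ is exact, then every $M_t$ is compatible. Indeed, $h_{\mathcal Y}$ is additive on $\mathcal N_i$, and each term in (1) is subadditive.

Since $\mathcal Y$ is bounded, there is a vector $\lambda>\mathbf 0$ with $\lambda^\top G=\mathbf 0$. We measure the size of a compact convex set by
$$\nu(\mathcal S)=\lambda^\top h_{\mathcal S}(-G).$$
This quantity is translation invariant. After translating $\mathcal S$ to contain the origin, we see that $\nu(\mathcal S)\ge0$, with equality only if $\mathcal S$ is a point.

**Lemma 2.** Let $n_y\ge2$. There is a finite set $\Gamma\subset\mathcal Y$ of rational points, containing $\mathbf 0$ and the vertices, with the following property. For any $\mathcal W$, $M$ and $u$, if $M+yu^\top$ is compatible for all $y\in\Gamma$, then
$$\nu\big((M+y_ku^\top)\mathcal W\big)=\nu(M\mathcal W),\qquad k\in\mathbb I_1^v.\qquad\square$$

*Proof.* Let $\Delta_i$ be the set of vectors $x$ for which $p\mapsto p^\top x$ takes both signs on $\mathcal N_i$. Equivalently, $x\ne\mathbf 0$ is orthogonal to an interior point of $\mathcal N_i$. This set is open and invariant under nonzero scaling. It is nonempty because $n_y\ge2$.

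An *$i$-chain* is a finite sequence of rational points of $\mathcal Y$ that starts at $\mathbf 0$ and has consecutive differences in $\Delta_i$. Every rational interior point $y$ is the end of an $i$-chain. To see this, choose a rational basis in $\Delta_i$, and follow the segment $[\mathbf 0,y]$ by a fine staircase.

Let $\Gamma$ contain $\mathbf 0$ and the vertices. For every $i$ and $k$, add one $i$-chain ending at $y_k/2$, and one ending at $y_k$ whenever such a chain exists.

Write $M^y=M+yu^\top$. For $y\in\Gamma$ and $p\in\operatorname{int}\mathcal N_i$, let $\mathcal F_i(y)$ be the set of maximizers of $p^\top M^yw$ over $\mathcal W$. If $p'\in\mathcal N_i$, then $p-\varepsilon p'\in\mathcal N_i$ for small $\varepsilon>0$. By additivity, each point of $\mathcal F_i(y)$ therefore also maximizes $p'^\top M^yw$. In particular, $\mathcal F_i(y)$ does not depend on $p$.

If $y-y'\in\Delta_i$, then $p^\top M^y=p^\top M^{y'}$ for some $p\in\operatorname{int}\mathcal N_i$. Hence $\mathcal F_i$ is constant along $i$-chains in $\Gamma$. Choose $w_i\in\mathcal F_i(\mathbf 0)$ and put $\beta_i=u^\top w_i$. At the end $y$ of such a chain,
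$$h_{M^y\mathcal W}(p)=h_{M\mathcal W}(p)+\beta_i\,p^\top y,\qquad p\in\mathcal N_i.\tag{6}$$
If $y_i$ and $y_j$ lie on a common facet, apply (6) to its normal and to $y=y_i/2$. This gives $\beta_i=\beta_j$. The graph of $\mathcal Y$ is connected and each edge lies in a facet, so all $\beta_i$ equal one number $\beta$.

Now fix $k$. We claim that
$$h_{M^{y_k}\mathcal W}(p)=h_{M\mathcal W}(p)+\beta\,p^\top y_k\qquad\text{whenever }-p\notin\operatorname{int}\mathcal N_k.\tag{7}$$
First let $p\notin\mathcal N_k\cup-\mathcal N_k$, and choose $i$ with $p\in\mathcal N_i$. Take a nearby $p'\in\operatorname{int}\mathcal N_i$ that is also outside $\pm\mathcal N_k$. The vertex $y_k$ neither maximizes nor minimizes $p'$ on $\mathcal Y$. So the hyperplane through $y_k$ with normal $p'$ meets $\operatorname{int}\mathcal Y$. The open set $(y_k+\Delta_i)\cap\operatorname{int}\mathcal Y$ is then nonempty and contains a rational point. Thus an $i$-chain ends at $y_k$, and (6) gives (7).

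The cones $\pm\mathcal N_k$ meet only at the origin, so (7) extends by continuity to both of their boundaries. Both sides of (7) are additive on $\mathcal N_k$, and this cone is generated by its boundary. Hence (7) holds on $\mathcal N_k$ as well, which proves the claim.

No facet normal lies in $\operatorname{int}\mathcal N_k$, because a facet is not a single point. Apply (7) to the rows of $-G$, and sum with the weights $\lambda$. ∎

### B. Encoding a counter machine

We next express nontermination by equalities between values of one sublinear function on the plane. Let $\phi(\tau)=\tau+1/\tau$. For $n,n'\ge1$, define
$$q_n=\frac{(n,1)}{\phi(n)},\qquad r_n=\frac{(2n+1,2)}{\phi(n)+\phi(n+1)},\qquad \alpha_n=1-\frac{2\phi(n+\frac12)}{\phi(n)+\phi(n+1)},$$
and $r_{n,n'}=(1-\alpha_{n'})q_n+\alpha_{n'}r_n$. Strict convexity of $\phi$ gives $\alpha_n\in(0,1)$. Both $r_n$ and $r_{n,n'}$ lie in the open segment between $q_n$ and $q_{n+1}$.

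For a machine with initial address $n_0$, consider the equations
$$\begin{aligned}z(q_n)&=z(q_1)&&\text{for all }n\ge1,\\ z(r_{n,n'})&=z(r_{n',n})&&\text{for all transitions }n\to n',\\ z(r_n)&=z(q_1)&&\text{for all halting addresses }n,\\ z(r_{n_0})&=z\big((1-\alpha_{n_0})q_1\big).\end{aligned}\tag{8}$$

**Lemma 3.** If a sublinear function $z$ with $z(q_1)>0$ satisfies (8), then the machine does not halt from $n_0$. If the machine does not halt, then (8) holds with $z=h_{\mathcal Z}$ and $z(q_1)=1$, for some compact convex $\mathcal Z$ with $\mathbf 0\in\mathcal Z\subseteq[0,2]^2$. □

*Proof.* Normalize $z(q_1)=1$. The function $z$ is convex on $[q_n,q_{n+1}]$ and equals $1$ at both ends. So either it equals $1$ throughout, in which case we call $n$ *flat*, or it is smaller than $1$ on the whole open segment. By (8), the two ends of a transition are both flat or both not flat. Halting addresses are flat, and $n_0$ is not. This proves the first claim.

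For the second, let $\mathcal D$ be the set of addresses from which the machine never halts. Interpolate $\phi$ linearly at the positive integers and at the points $n+\frac12$ with $n\in\mathcal D$. The interpolant is convex. Between consecutive nodes $\tau_1,\tau_2$, it has slope $1-1/(\tau_1\tau_2)$ and intercept $1/\tau_1+1/\tau_2$.

Let $\mathcal Z$ be the closed convex hull of the origin and these slope–intercept pairs. For $\tau\ge1$, the interpolant equals $z(\tau,1)$. Hence $z(q_n)=1$, and $z$ is affine on $[q_n,r_n]$. For $n\in\mathcal D$,
$$z(r_n)=1-\alpha_n,\qquad z(r_{n,n'})=1-\alpha_n\alpha_{n'}.$$
For $n\notin\mathcal D$, both values are $1$. Along a transition, $n\in\mathcal D$ if and only if $n'\in\mathcal D$. Thus (8) holds. ∎

### C. Constructing the system

*Proof of Theorem 2.* By Section II-B, (8) consists of finitely many families $z(a(t))=z(b(t))$, where $a(t),b(t)\ge\mathbf 0$ are rational functions of $t$. Multiplying both by a positive common denominator makes them polynomial, and hence recurrent.

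Split $\mathbb R^{n_w}$ into $v+1$ planes with coordinate embeddings $E_1,\dots,E_{v+1}$. For each family, list all the matrix sequences
$$\sum_{j=1}^{v+1}x_j\,(E_ja_j)^\top,\qquad a_j\in\{a(t),b(t)\},\quad x_j\in\Gamma,\tag{9}$$
in which every vertex of $\mathcal Y$ occurs among the $x_j$. The list is finite. By Lemma 1, we can compute a stable system whose impulse response consists of positive multiples of these matrices.

Differences of listed matrices include positive multiples of $y_1(E_jq_1)^\top$ and $y_1(E_jq_2)^\top$, for every $j$. Since $q_1$ and $q_2$ are linearly independent, Assumption 3 holds.

Suppose that the machine does not halt. Take $\mathcal Z$ from Lemma 3, and let $\mathcal W=\mathrm{ConvHull}(E_j\mathcal Z,\ j\in\mathbb I_1^{v+1})$. We have $a_j^\top\mathcal Z=[0,h_{\mathcal Z}(a(t))]$ for all $j$. So the matrix (9) maps $\mathcal W$ onto $h_{\mathcal Z}(a(t))\mathcal Y$. It follows that $\mathcal Y_{\rm m}(\mathcal W)$ is a positive multiple of $\mathcal Y$, and a rescaling of $\mathcal W$ is exact.

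Conversely, let $\mathcal W$ be exact, so that all matrices (9) are compatible. Define
$$z(a)=\nu\Big(\Big[\sum_{j=1}^vy_j(E_ja)^\top\Big]\mathcal W\Big).$$
This is a nonnegative sublinear function of $a\in\mathbb R^2$. Fix one of the equations, with vectors $a$ and $b$. Start from (9) with $(x_j,a_j)=(y_j,a)$ for $j\le v$, with $x_{v+1}=\mathbf 0$, and with either choice of $a_{v+1}$. For $k=1,\dots,v$, perform these steps:

1. Move $x_{v+1}$ from $\mathbf 0$ to $y_k$.
2. Move $x_k$ from $y_k$ to $\mathbf 0$.
3. Replace $a_k$ by $b$, which leaves the matrix unchanged.
4. Move $x_k$ back to $y_k$.
5. Move $x_{v+1}$ back to $\mathbf 0$.

During each move, the other $v$ points occupy all the vertices. Every position in $\Gamma$ of the moving point therefore gives a listed matrix. By Lemma 2, no move changes the size $\nu$ of the image of $\mathcal W$. Hence $z(a)=z(b)$, and $z$ satisfies (8).

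It remains to exclude $z(q_1)=0$. In that case, every matrix visited for the equation $z(q_2)=z(q_1)$ maps $\mathcal W$ to a point. Taking differences shows that all the functionals $E_jq_1$ and $E_jq_2$ are constant on $\mathcal W$. Then $\mathcal W=\{\mathbf 0\}$, which is not exact.

By Lemma 3, the machine does not halt. Thus an exact set exists if and only if the machine does not halt. ∎

## VI. Characterization of exact disturbance sets

In this section $\mathcal Y=\mathcal B_\infty^2$, unless stated otherwise. If $\mathcal W$ is exact, then so is its symmetrization $\frac12(\mathcal W\oplus-\mathcal W)$, by (1). Fix $d\ge1$. The *shadow* of $\mathcal W$ is the projection of its symmetrization onto the first $d$ coordinates. For a symmetric set, it is just the projection.

**Theorem 3.** Let $\mathcal Y=\mathcal B_\infty^2$. For a family $\mathfrak K\subseteq\mathfrak S^d$, the following are equivalent:

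(i) $\mathfrak K$ is the family of shadows of the exact sets of some system with $n_w\ge d$ that satisfies Assumptions 1 and 3;

(ii) $\mathfrak K$ is bounded, convex and effectively closed.

In (i), one can always take $n_w=d+21$. □

### A. Exactness for the square

Let $\mathcal W$ be symmetric and $h=h_{\mathcal W}$. Write $u\perp u'$ if
$$h(u+u')=h(u-u')=h(u)+h(u').$$
This says that $\{(u^\top w,u'^\top w):w\in\mathcal W\}$ is the full rectangle with half-widths $h(u)$ and $h(u')$. The relation is therefore symmetric, and is unchanged by scaling either vector by a positive number.

Write $u\sim u'$ for $(u+u')\perp(u-u')$, that is,
$$2h(u)=2h(u')=h(u+u')+h(u-u').\tag{10}$$
Thus $\perp$ enforces additions, and $\sim$ enforces equalities.

**Lemma 4.** Let $u_t^\top$ and $u_t'^\top$ be the rows of $M_t$. A symmetric set $\mathcal W$ is exact if and only if $\sum_th(u_t)=\sum_th(u'_t)=1$ and $u_t\perp u'_t$ for all $t$. □

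*Proof.* A symmetric compact convex set equals $\mathcal B_\infty^2$ if and only if its support function is $1$ at $e_1,e_2$ and $2$ at $e_1\pm e_2$. Apply (1) and the subadditivity of each term. ∎

### B. Storing a sequence in the disturbance set

For $\mathcal Z\in\mathfrak S^2$ with support function $z$, define
$$\eta_n(\mathcal Z)=n^3\big[z(n-1,1)-2z(n,1)+z(n+1,1)\big],\qquad n\ge1.\tag{11}$$
These numbers are nonnegative by convexity.

**Lemma 5.** Every sequence $(\eta_n)_{n\ge1}$ in $[0,1]$ equals $(\eta_n(\mathcal Z))_{n\ge1}$ for some $\mathcal Z\in\mathfrak S^2_1$ with $z(e_1)=1$. If the sequence has finite support, then $\mathcal Z$ can be a polytope. □

*Proof.* Put $\xi_m=\eta_m/(2m^3)$ for $m\ge1$, and $\xi_0=1-\sum_{m\ge1}\xi_m>0$. Let $\mathcal Z$ be the sum of segments with support function
$$z(p)=\sum_{m\ge0}\xi_m|p_1-mp_2|.$$
Then $z(e_1)=1$ and $z(e_2)\le\pi^2/12<1$. The second difference of $|\tau-m|$ at an integer $n$ is $2$ if $n=m$, and $0$ otherwise. ∎

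A *program* is a finite list of rules for a pair $(\mathcal K,\eta)$, where $\mathcal K\in\mathfrak S^d$ and $\eta$ is a sequence. Each rule must hold for all $t\in\mathbb N$, and has one of the forms
$$\eta_{n(t)}=h_{\mathcal K}(p(t))+\gamma,\qquad \gamma\,\eta_{n(t)}=\gamma'\eta_{n'(t)}+\gamma''\eta_{n''(t)}.\tag{12}$$
Here $\gamma,\gamma',\gamma''\in\mathbb N$ are constants, $p$ is a recurrent sequence of vectors, and $n,n',n''$ are recurrent sequences of positive integers.

**Proposition 2.** Given a program and an integer $R\ge1$, one can compute a system with $n_y=2$ and $n_w=d+21$ that has the following properties.

(a) If $\mathcal W$ is exact with shadow $\mathcal K$, then $(\mathcal K,\eta)$ satisfies the program for some $\eta\ge0$. If $\mathcal W$ is a convex hull of $N$ axis-parallel boxes, then $\eta$ has at most $16N$ nonzero entries.

(b) If $\mathcal K\in\mathfrak S^d_R$ and a sequence $\eta$ in $[0,1]$ satisfy the program, then $\mathcal K$ is the shadow of a symmetric exact set. This set can be a polytope if $\mathcal K$ is a polytope and $\eta$ has finite support. □

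*Proof.* Substitute (11) into (12), and replace the additive constant $\gamma$ by $z(\gamma e_1)$. Move negative terms to the other side, and absorb coefficients into the arguments of $z$. After padding with zero vectors, each rule reads
$$h_{\mathcal K}(p(t))+\sum_{j=1}^5z(a_j(t))=\sum_{j=1}^5z(b_j(t)),\tag{13}$$
with recurrent $a_j$ and $b_j$. When $z(e_1)=1$, this is equivalent to the rule for $\eta=\eta(\mathcal Z)$.

*Construction.* Split $\mathbb R^{n_w}=\mathbb R^d\times(\mathbb R^2)^5\times(\mathbb R^2)^5\times\mathbb R$. Denote the coordinate embeddings by $E_0$, then $E_1,\dots,E_5$, then $F_1,\dots,F_5$, and the last basis vector by $e_*$. For each equation (13), put
$$U_j=E_0p+\sum_{i=1}^jE_ia_i,\qquad V_j=\sum_{i=1}^jF_ib_i,\qquad j\in\mathbb I_0^5.$$
List the following relations, for $j\in\mathbb I_1^5$:
$$U_{j-1}\perp E_ja_j,\qquad V_{j-1}\perp F_jb_j,\tag{14a}$$
$$E_ja_j\sim F_1a_j,\qquad F_jb_j\sim E_1b_j,\qquad E_1b_j\sim F_1b_j,\tag{14b}$$
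$$U_5\sim V_5.\tag{14c}$$
Write each $\sim$ as a $\perp$. Add the trivial relations $e_i\perp\mathbf 0$ for all basis vectors other than $e_*$. Finally, include every relation in both orders. This gives finitely many recurrent pairs $(u_r(t),u'_r(t))$, all with last coordinate zero.

Apply Lemma 1 with $\varepsilon=1/R$ and
$$L_0=\begin{bmatrix}e_*^\top\\ \mathbf 0\end{bmatrix},\quad L_1=\begin{bmatrix}\mathbf 0\\ \frac12e_*^\top\end{bmatrix},\quad L_2=\begin{bmatrix}\mathbf 0\\ \frac12(F_1e_1)^\top\end{bmatrix},\quad P_r(t)=\begin{bmatrix}u_r(t)^\top\\ \frac12u'_r(t)^\top\end{bmatrix}.$$
Assumption 3 holds because of $L_0$ and the trivial relations. Since both orders are listed,
$$\Sigma:=\sum_{r,t}c\theta^th(u_r(t))=\sum_{r,t}c\theta^th(u'_r(t)).$$
The two sums in Lemma 4 are $h(e_*)+\Sigma$ and $\frac12\big(h(e_*)+h(F_1e_1)+\Sigma\big)$. Hence a symmetric set is exact if and only if it satisfies (14) for all $t$, and
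$$h(e_*)+\Sigma=1,\qquad h(F_1e_1)=1.\tag{15}$$

*Proof of (a).* Let $h$ be the support function of the symmetrization of $\mathcal W$. Then $h_{\mathcal K}(p)=h(E_0p)$. Put $z(a)=h(F_1a)$. Relations (14a) and (14b) show that $h(U_5)$ and $h(V_5)$ are the two sides of (13), and (14c) makes them equal. By (15), $z(e_1)=1$. So the sequence (11) satisfies the program.

If $\mathcal W$ is a convex hull of $N$ boxes, then $\tau\mapsto z(\tau,1)$ is the mean of two maxima of at most $4N$ affine functions each. It has fewer than $8N$ breakpoints. A nonzero $\eta_n$ requires a breakpoint in $(n-1,n+1)$, and each breakpoint lies in at most two such intervals.

*Proof of (b).* Take $z$ from Lemma 5. For $\sigma\ge0$, let $\mathcal W$ be the symmetric set with support function
$$h(p,a_1,\dots,a_5,b_1,\dots,b_5,x)=\max\Big\{h_{\mathcal K}(p)+\sum_jz(a_j),\ \sum_jz(b_j),\ \sigma|x|\Big\}.$$
Relations (14a) hold because $h$ is a sum over blocks within each of the first two groups. Each pair $u,u'$ in (14b) and (14c) has one vector in each group, and $h(u)=h(u')$. For (14c), this equality is (13). Therefore $h(u\pm u')=h(u)$, and (10) holds.

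The number $\Sigma$ does not depend on $\sigma$. It is at most $1$, since $h(u_r(t))\le R\|P_r(t)\|_\infty$. Choosing $\sigma=1-\Sigma$ gives (15). Thus $\mathcal W$ is exact, and its shadow is $\mathcal K$. It is a polytope whenever $\mathcal K$ and $\mathcal Z$ are. ∎

### C. Encoding a convex family

**Lemma 6.** Let $\mathfrak K\subseteq\mathfrak S^d_R$ be convex and effectively closed. There is a recurrent sequence $p(t)$ with $\|p(t)\|_1\le1/R$, and an algorithm that lists integer affine combinations $\Lambda_0,\Lambda_1,\dots$ of the values $h_{\mathcal K}(p(t))$, such that
$$\mathfrak K=\{\mathcal K\in\mathfrak S^d:\Lambda_j(\mathcal K)\le0\ \ \forall j\}.\qquad\square$$

*Proof.* Take $d$ distinct primes congruent to $1$ modulo $4$, and factor them as $\zeta_j\bar\zeta_j$ in the Gaussian integers. By unique factorization, the unit complex numbers $\omega_j=\zeta_j/\bar\zeta_j$ are multiplicatively independent. By Kronecker's theorem, the points $(\omega_1^t,\dots,\omega_d^t)$ are dense in the torus. Hence
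$$p(t)=(dR)^{-1}(\operatorname{Re}\omega_1^t,\dots,\operatorname{Re}\omega_d^t)$$
is dense in a neighborhood of the origin, and the values $h_{\mathcal K}(p(t))$ determine $\mathcal K$. The sequence is recurrent, since it is generated by rational rotations.

List the combinations $\Lambda$ that are strictly negative on $\mathfrak K$. An algorithm can do this. Indeed, let $\varphi\ge0$ be an effective function with zero set $\mathfrak K$. By compactness, the condition is equivalent to
$$\max_{\mathcal K\in\mathfrak S^d_R}\min\{\Lambda(\mathcal K),-\varphi(\mathcal K)\}<0,$$
and this maximum can be computed to any accuracy.

Let $\mathcal K_0\in\mathfrak S^d\setminus\mathfrak K$. We must find a listed $\Lambda$ with $\Lambda(\mathcal K_0)>0$. If $\mathfrak K$ is empty, take $\Lambda=1$. Otherwise, put $\psi_k(\mathcal K)=(h_{\mathcal K}(p(t)))_{t\le k}$. The compact families $\{\mathcal K\in\mathfrak K:\psi_k(\mathcal K)=\psi_k(\mathcal K_0)\}$ decrease with $k$ and have empty intersection. So one of them is empty. For that $k$, a rational hyperplane strictly separates $\psi_k(\mathcal K_0)$ from the compact convex set $\psi_k(\mathfrak K)$. Clearing denominators gives $\Lambda$. ∎

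*Proof of Theorem 3.* Assume (i). The shadows are the projections $\Pi\mathcal W$ of the symmetric exact sets. Boundedness follows from (3), and convexity from (1). By compactness, $\mathfrak K$ is the zero set of
$$\varphi(\mathcal K)=\min_{\mathcal W\in\mathfrak S^{n_w}_R}\big[\delta(\mathcal K,\Pi\mathcal W)+\delta(\mathcal Y_{\rm m}(\mathcal W),\mathcal Y)\big].$$
The bracket has known Lipschitz constants in both arguments. At rational polytopes, it can be evaluated to any accuracy by truncating (1). So $\varphi$ is effective, and (ii) holds.

Assume (ii), and take $p(t)$ and $\Lambda_j$ from Lemma 6. Let $t\mapsto(f_1(t),f_2(t))$ be Cantor's enumeration of $\mathbb N^2$, so that $f_1(t),f_2(t)\le t$. Define functions $X_i$ of $\mathcal K$ recursively by
$$X_{4t}=0,\quad X_{4t+1}=1,\quad X_{4t+2}=h_{\mathcal K}(p(t)),\quad X_{4t+3}=\tfrac12\big(X_{f_1(t)}+X_{f_2(t)}\big).$$
They take values in $[0,1]$ on $\mathfrak S^d_R$. The mean of any $2^k$ of them, with repetitions allowed, is again one of them, with a computable index.

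In $\Lambda_j\le0$, move the negative terms to the right, and pad both sides with zeros until each has the same number $2^k$ of terms. This gives computable functions $f_3,f_4$ such that
$$\mathcal K\in\mathfrak K\iff X_{f_3(t)}(\mathcal K)\le X_{f_4(t)}(\mathcal K)\quad\forall t.\tag{16}$$

Combine counter machines for $f_1,\dots,f_4$ into one machine, with initial states $\ell_1,\dots,\ell_4$ and a common halting state $\ell_{\rm h}$. Let $\ell_0$ be an auxiliary label. Abbreviate $x_i=\eta_{\langle\ell_{\rm h},2^i\rangle}$ and $\chi_j(t)=\eta_{\langle\ell_j,2^t\rangle}$. Consider the rules
$$\eta_n=\eta_{n'}\quad\text{for all transitions }n\to n',\tag{17a}$$
$$x_{4t}=0,\quad x_{4t+1}=1,\quad x_{4t+2}=h_{\mathcal K}(p(t)),\quad 2x_{4t+3}=\chi_1(t)+\chi_2(t),\tag{17b}$$
$$\chi_4(t)=\chi_3(t)+\eta_{\langle\ell_0,t+1\rangle}.\tag{17c}$$
All addresses are recurrent in $t$, so these rules form a program.

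Suppose that $(\mathcal K,\eta)$ satisfies it, with $\eta\ge0$. By (17a), $\eta$ is constant along each run, so $\chi_j(t)=x_{f_j(t)}$. By (17b) and induction, $x_i=X_i(\mathcal K)$. Then (17c) and (16) give $\mathcal K\in\mathfrak K$.

Conversely, let $\mathcal K\in\mathfrak K$. Give the value $X_i(\mathcal K)$ to every address whose run ends at $\langle\ell_{\rm h},2^i\rangle$. Give $\langle\ell_0,t+1\rangle$ the value $X_{f_4(t)}(\mathcal K)-X_{f_3(t)}(\mathcal K)$. Set all other entries to zero. This sequence lies in $[0,1]$ and satisfies (17).

Proposition 2 now provides the system required in (i). ∎

### D. Consequences for Problem (2)

**Corollary 1.** There is a system with $n_y=2$ and $n_w=23$ such that, for $\mathcal Y=\mathcal B_\infty^2$, we have $J^*=0$ but no optimal disturbance set is computable. □

*Proof.* There are disjoint computably enumerable sets $S_0,S_1$ of positive integers such that no decidable set contains $S_1$ and avoids $S_0$ [19]. Let
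$$\mathfrak K=\{\mathcal K\in\mathfrak S^2_1:\ \eta_n(\mathcal K)=0\ \ \forall n\in S_0,\quad\eta_n(\mathcal K)=1\ \ \forall n\in S_1\}.$$
This family is bounded, convex and effectively closed by Section II-C. It is nonempty by Lemma 5. Apply Theorem 3 with $d=2$.

If an exact set were computable, we could approximate $\eta_n$ of its shadow within $1/4$, for every $n$. The indices whose approximation exceeds $1/2$ would form a decidable set that contains $S_1$ and avoids $S_0$. ∎

The difficulty remains when the system is fixed and only one constraint bound varies.

**Corollary 2.** There is a system with $n_y=3$ and $n_w=22$, and a noncomputable number $\Omega\in(0,1)$, with the following property. For rational $a\in(0,1]$, the box $\mathcal B_\infty^2\times[-a,a]$ has an exact set if and only if $a\ge\Omega$. □

*Proof.* Following Specker [20], let $\Omega=\sum_{n\in S}4^{-n}$, where $S$ is an undecidable, computably enumerable set of positive integers. This number is noncomputable, and is the limit of a computable increasing rational sequence. So $\{[-x,x]:\Omega\le x\le1\}$ satisfies Theorem 3(ii).

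Delay the two outputs of the resulting system by one step, and add a third output equal to $w_1(t)$. The new reachable set is the product of the old one with the projection of $\mathcal W$ onto its first coordinate. The claim follows. ∎

The last consequence concerns the parameterization by boxes in [1]. Degenerate boxes are allowed there, so every polytope has such a description.

**Corollary 3.** Let $\mathcal Y=\mathcal B_\infty^2$. Among systems with $n_w=22$ and $J^*=0$, it is undecidable whether some optimal set is a polytope. No computable function of the system bounds the least number of boxes needed when one is. □

*Proof.* Take a counter machine with initial address $n_0$. Add a counter that is incremented after each original instruction, so that no configuration repeats. Give each state $\ell$ an auxiliary label $\tilde\ell$. Use the program
$$\eta_{n_0}=1,\qquad \eta_{n'}=\eta_{\langle\ell,m\rangle}+\eta_{\langle\tilde\ell,m\rangle}\quad\text{for all transitions }\langle\ell,m\rangle\to n',$$
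and apply Proposition 2 with $d=R=1$.

Let $\eta$ be the indicator of the run on machine addresses, and set the auxiliary entries as the rules require. Together with $\mathcal K=\{0\}$, this is a solution with values in $\{0,1\}$. So $J^*=0$.

Each address has finitely many predecessors. If the machine halts, this solution therefore has finite support, and an exact polytope exists.

On the other hand, every nonnegative solution is at least $1$ along the whole run. If a convex hull of $N$ boxes is exact, the run thus has at most $16N$ configurations. Hence an exact polytope exists if and only if the machine halts, and a computable bound on $N$ would decide halting. ∎

## VII. Illustrative example

The effect of relation (10) is visible with three states. Take $\mathcal Y=\mathcal B_\infty^2$ and
$$A=B=\frac1{10}\begin{bmatrix}3&4&0\\-4&3&0\\0&0&5\end{bmatrix},\qquad C=D=\frac12\begin{bmatrix}1&0&1\\1&0&-1\end{bmatrix}.$$
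The rows of $M_t$ are $2^{-t-1}(p_t\pm e_3)^\top$, where $p_t=(\cos t\vartheta,\sin t\vartheta,0)$ and $e^{\mathrm i\vartheta}=(3+4\mathrm i)/5$. The points $p_t$ are dense in a circle.

By Lemma 4, a symmetric exact set satisfies $p_t\sim e_3$ for all $t$. Adding the two sum conditions and using (10) gives $h(p_t)=h(e_3)=1$. So, for $d=2$, the shadow of every exact set is the unit disc.

The double cone $\{w:\sqrt{w_1^2+w_2^2}+|w_3|\le1\}$ satisfies the conditions of Lemma 4. Hence $J^*=0$, although every safe polytope has positive cost. Theorem 1 nevertheless gives safe polytopes of cost $O(\mu)$ with $O(\log(1/\mu))$ vertices.

## VIII. Conclusions

For stable rational systems, one LP designs a safe disturbance set to any positive tolerance in the cost, given the vertices of the constraint polytope. The tolerance cannot be removed. Exact matching is undecidable for every rational constraint polytope of dimension at least two with the origin in its interior. For the square, the shadows of exact sets are restricted only by boundedness, convexity and effective closedness, and all optimal sets can be noncomputable. It remains open whether Theorem 3 has an analogue for every constraint polytope, and how few states and disturbance channels suffice for undecidability.

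## References

[1] S. K. Mulagaleti, A. Bemporad, and M. Zanon, "Computation of safe disturbance sets using implicit RPI sets," arXiv:2309.06079.

[2] S. K. Mulagaleti, A. Bemporad, and M. Zanon, "Computation of input disturbance sets for constrained output reachability," arXiv:2111.03009.

[3] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[4] I. Kolmanovsky and E. G. Gilbert, "Theory and computation of disturbance invariant sets for discrete-time linear systems," *Math. Probl. Eng.*, vol. 4, 1998.

[5] S. V. Raković, E. C. Kerrigan, K. I. Kouramas, and D. Q. Mayne, "Invariant approximations of the minimal robust positively invariant set," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[6] M. Schulze Darup, R. M. Schaich, and M. Cannon, "How scaling of the disturbance set affects robust positively invariant sets for linear systems," arXiv:1606.01005.

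[7] X. Zhang, M. Kamgarpour, A. Georghiou, P. Goulart, and J. Lygeros, "Robust optimal control with adjustable uncertainty sets," arXiv:1511.04700.

[8] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of reachability in linear time-invariant systems," arXiv:1802.06575.

[9] D. Monniaux, "The existence of polyhedral invariants is undecidable for linear systems," arXiv:2609.31146.

[10] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930.

[11] C. Folkerts, "The Heine–Shephard problem," arXiv:2612.47584.

[12] R. Chen, "Universal linear images of entropy and rank cones," arXiv:2612.24922.

[13] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] J. H. Conway, "Unpredictable iterations," in *Proc. Number Theory Conf.*, Boulder, 1972.

[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

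[16] K. Weihrauch, *Computable Analysis*. Springer, 2000.

[17] A. Kulmburg and M. Althoff, "On the co-NP-completeness of the zonotope containment problem," *Eur. J. Control*, vol. 62, 2021.

[18] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773.

[19] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[20] E. Specker, "Nicht konstruktiv beweisbare Sätze der Analysis," *J. Symbolic Logic*, vol. 14, 1949.
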